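# On the gap between the chromatic number and the ϑ-function relaxation with all local valid inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, Pasechnik and Warners showed that the natural semidefinite programming (SDP) relaxation of $k$-colourability is equivalent to the Lovász $\vartheta$-function, and suggested tightening it by valid inequalities. We consider the relaxation obtained by adding, for every set of at most $t$ vertices, all linear inequalities that are valid for the proper $k$-colourings of that set.

For all $t\ge 16$ and $n\ge 2$ we give a graph on $n$ vertices for which this relaxation is feasible with three colours, although its chromatic number is at least $n^{c/(\ln t\,(\ln\ln t)^2)}$. Here $c>0$ is an absolute constant. The gap is therefore polynomial for each fixed $t$, and a polylogarithmic guarantee requires inequalities on $n^{\Omega(1/(\ln\ln n)^3)}$ vertices.

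The graphs are Cayley graphs on $\mathbb Z_q^D$. They have a random 3-cut in which each edge is defect with probability exponentially small in $q$, and we turn this cut into an exactly feasible SDP solution. The same graphs show that the exponent obtained by colouring through repeated random 3-cuts is optimal up to doubly logarithmic factors, if only a bound on the defect probability is assumed.

**Keywords:** Graph colouring, semidefinite programming, Lovász $\vartheta$-function, valid inequalities, exact subgraph constraints, integrality gap, MAX-$k$-CUT

## 1 Introduction

Semidefinite programming entered approximate graph colouring through the work of Karger, Motwani and Sudan [14], whose relaxation is a variant of the Lovász $\vartheta$-function. De Klerk, Pasechnik and Warners [6] examined a larger relaxation, with one variable for each pair of vertex–colour assignments. They proved that it is feasible for $k$ colours exactly when $k\ge\vartheta(\bar G)$, so the lifting alone gains nothing. In [6, Remark 5.3] they point out that the lifted problem has many valid inequalities, and they define a stronger bound by adding all triangle inequalities. We ask how much closer to the chromatic number $\chi(G)$ one can get in this way.

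Without additional inequalities the gap is polynomial. This was shown in [14], and Feige, Langberg and Schechtman [8] found graphs with vector chromatic number 3 that need about $n^{0.157}$ colours. Charikar [4] showed that a polynomial gap remains for the variant of $\vartheta$ in which all inner products are at least $-1/(k-1)$. In the language of [6], these are inequalities on two vertices. Stronger relaxations can destroy such examples: Kauers *et al.* [16] showed that degree-four sums of squares certify the large chromatic number of the standard example of Frankl–Rödl type. Stronger relaxations also underlie recent algorithms for 3-colourable graphs, which use $O(n^{0.19539})$ colours [2] and, lately, $O(n^{0.1537})$ colours [5]. Colouring 3-colourable graphs with any fixed number of colours was recently shown to be NP-hard [18], but that statement does not give polynomial gaps.

We add all valid inequalities on $t$ vertices at once. Equivalently, on each set of $t$ vertices the SDP solution must be a convex combination of proper $k$-colourings. These are the exact subgraph constraints of Adams *et al.* [1] and Gaar and Rendl [10], with the number of colours fixed. For $t=n$ the relaxation computes $\chi(G)$.

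Our main result (Theorem 2.1) is that, for $t\ge16$, this relaxation can be feasible for $k=3$ while
$$\chi(G)\ \ge\ n^{c/(\ln t\,(\ln\ln t)^2)} .$$
To our knowledge, no polynomial gap for 3-colouring was known to survive these constraints for arbitrary fixed $t$. The exponent tends to zero as $t$ grows, but so slowly that the gap exceeds every power of $\ln n$ for values of $t$ that are almost polynomial in $n$.

Local constraints of this kind have been studied for other problems. Khot and Saket [17], Raghavendra and Steurer [19] and Barak *et al.* [3] obtained gaps for cut problems and unique games, and Georgiou *et al.* [11] treated local hypermetric inequalities for vertex cover. From [19] we take the general idea of repairing an approximately feasible solution. The repair used there costs a little in the objective value. For colouring no loss is allowed, since the local colourings must have no defect edge (an edge whose endpoints have the same colour). Erdős [7] showed that all small subgraphs of a graph of large chromatic number can be 3-colourable. We need in addition that the local colourings share one positive semidefinite matrix.

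Our proof starts from a random 3-cut of the whole graph in which every edge is defect with very small probability. On any $t$ vertices, the defects can be removed by conditioning. The conditioning changes the pair probabilities by amounts that depend on the chosen vertices, and we compensate for this by recolouring at most two of them. It remains to find graphs of large chromatic number that have such a cut, and to show that the necessary correction is small enough to preserve positive semidefiniteness.

### Outline of this paper

Section 2 defines the relaxation and states the main theorem. In Section 3 we introduce the graphs and bound their independence number, and in Section 4 we describe the random cut. Section 5 contains the general procedure for removing defect edges. The main theorem is proved in Section 6, and Section 7 treats colouring by repeated cuts. One analytic estimate is proved in the Appendix.

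## 2 The SDP relaxation with local valid inequalities

Let $G=(V,E)$ have $n$ vertices. As in [6], a $k$-colouring is encoded by $x\in\{-1,1\}^{kn}$, where $x_u^i=1$ if and only if vertex $u$ has colour $i$. The relaxation replaces
$$\begin{bmatrix}xx^T&x\\x^T&1\end{bmatrix}\tag{1}$$
by a symmetric matrix $X$ of order $kn+1$.

For $S\subseteq V$, let $X[S]$ be the principal submatrix formed by the last index and the indices that belong to vertices of $S$. Let $\mathcal P_k(S)$ be the convex hull of the matrices (1) of the proper $k$-colourings of the induced subgraph $G[S]$. For $t\ge2$ we consider the problem
$$\text{find } X\succeq0\text{ such that } X[S]\in\mathcal P_k(S)\text{ whenever } |S|\le t.\tag{SDFP$_t$}$$
Let $\bar k_t(G)$ be the least $k$ for which it is feasible.

The equations of the problem (SDFP) in [6] involve at most two vertices, and triangle inequalities involve at most three. Hence, by [6, Theorem 5.1],
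$$\lceil\vartheta(\bar G)\rceil\le\bar k_2(G)\le\bar k_3(G)\le\dots\le\bar k_n(G)=\chi(G),$$
and the bound $\bar k'(G)$ of [6, Remark 5.3] is at most $\bar k_3(G)$. We write $\alpha(G)$ for the independence number and $\chi_f(G)$ for the fractional chromatic number, so that $n/\alpha(G)\le\chi_f(G)\le\chi(G)$.

**Theorem 2.1** *There is an absolute constant $c>0$ such that, for all integers $t\ge16$ and $n\ge2$, some graph $G$ on $n$ vertices satisfies*
$$\bar k_t(G)\le3\qquad\text{and}\qquad\chi(G)\ge\chi_f(G)\ge n^{c/(\ln t\,(\ln\ln t)^2)} .$$

The Kronecker product construction of [6] lets us work with matrices of order $n$. Let $J$ denote an all-ones matrix.

**Lemma 2.1** *Let $K$ be a symmetric matrix indexed by $V$ such that*

(a) *$K-\frac13J\succeq0$;*

(b) *for each $S\subseteq V$ with $|S|\le t$, there is a random proper 3-colouring of $G[S]$ in which any $u,v\in S$ have the same colour with probability $K_{uv}$.*

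*Then $\bar k_t(G)\le3$.*

**Proof:** Let $y\in\mathbb R^{3n}$ have all entries $-\frac13$, and put
$$Y=2\left(K-\tfrac13J\right)\otimes\left(I_3-\tfrac13J\right),\qquad X=\begin{bmatrix}Y+yy^T&y\\y^T&1\end{bmatrix}.$$
By (a) we have $Y\succeq0$, and so $X\succeq0$.

Given $S$, apply a uniformly random permutation of the colours to the colouring in (b). Then $\mathbb E\,x_u^i=-\frac13$. Vertices $u,v$ receive colours $i,j$ with probability $K_{uv}/3$ if $i=j$, and $(1-K_{uv})/6$ otherwise. The covariance of $x_u^i$ and $x_v^j$ is therefore $\frac43(K_{uv}-\frac13)$ or $-\frac23(K_{uv}-\frac13)$, respectively. These are the entries of $Y$, so $X[S]\in\mathcal P_3(S)$. □

## 3 A family of graphs with small independence number

Let $q\ge3$ be odd, let $d$ be a power of two, and put
$$D=2qd,\qquad\Gamma=\mathbb Z_q^D .$$
For $B\subseteq\{1,\dots,2q\}$, let $G_B$ be the following graph on $\Gamma$. Vertices $u,v$ are adjacent if $v-u$ or $u-v$ is a 0/1 vector with exactly $jd$ ones, for some $j\in B$. Write $\mu(B)=\alpha(G_B)/|\Gamma|$.

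For prime $q$, the graph in which all nonzero 0/1 differences are edges has independence number at most $(q-1)^D$. This is due to Alon; see Huang, Klurman and Pohoata [13]. We need to restrict the number of ones. To this end we combine the character computation used in [13] with the rank bound of Haemers [12] and the modular polynomials of Frankl and Wilson [9].

**Lemma 3.1** *One has $\mu(\{1,\dots,2q\})\le e^{-d/4}$.*

**Proof:** We work over a field of characteristic 2 that contains a primitive $q$-th root of unity. If $z\in\Gamma$ is a 0/1 vector with $w$ ones, put
$$f(z)=\sum_{T\subseteq\operatorname{supp}z,\ |T|<d}1=\sum_{i<d}\binom wi .$$
Put $f(z)=0$ for all other $z$. The sum is the coefficient of $s^{d-1}$ in the power series $(1+s)^{w-1}$. Since $(1+s)^d\equiv1\pmod{s^d}$, it equals 1 if $d$ divides $w$, and 0 otherwise.

The matrix $(f(v-u))_{u,v\in\Gamma}$ therefore restricts to the identity matrix on every independent set. Its rank is thus an upper bound on the independence number.

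As $q$ is odd, the characters $z\mapsto\prod_i\xi_i^{z_i}$, where $\xi_i^q=1$, form a basis of eigenvectors. The corresponding eigenvalue is
$$\sum_zf(z)\prod_i\xi_i^{z_i}=\sum_{|T|<d}\ \prod_{i\in T}\xi_i\prod_{i\notin T}(1+\xi_i).$$
If at least $d$ of the $\xi_i$ equal 1, every term vanishes. For a uniformly random character, the number of such $i$ is binomial with mean $D/q=2d$. By the Chernoff bound it is less than $d$ with probability at most $e^{-d/4}$. □

We fix the constants
$$\lambda=2^{-13},\qquad\kappa=\lambda/64 .$$
A nonempty set $B$ with least element $j_0$ is called *narrow* if $B\subseteq[j_0,(1+\kappa)j_0]$.

**Lemma 3.2** *Some narrow set $B$ satisfies $\mu(B)\le\exp\left(-\dfrac{\kappa d}{20\ln q}\right)$.*

**Proof:** Intersect a maximum independent set of $G_B$ with a random translate of a maximum independent set of $G_{B'}$. This shows that $\mu(B\cup B')\ge\mu(B)\mu(B')$. The set $\{1,\dots,2q\}$ can be split into at most
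$$1+\frac{\ln(2q)}{\ln(1+\kappa)}\le\frac{5\ln q}{\kappa}$$
narrow sets. The claim now follows from Lemma 3.1. □

## 4 A random 3-cut with few defect edges

We first fix some terminology for a Cayley graph on a finite abelian group $\Gamma$. An *edge vector* is a difference of two adjacent vertices. For a function $f=\sum_\psi\hat f(\psi)\psi$, expanded in the complex characters of $\Gamma$, put
$$\|f\|=\sum_\psi|\hat f(\psi)| .$$
This norm is submultiplicative, and $|f(z)|\le\|f\|$ for all $z$.

A real even function $f$ is *positive definite* if the matrix $(f(v-u))_{u,v}$ is positive semidefinite. This is equivalent to $\hat f\ge0$, and it implies $\|f\|=f(0)$. Sums and products of positive definite functions are positive definite.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|y|$ be the distance from $y\in\mathbb T$ to 0. We call $y$ *short* if $|y|<\frac7{16}$. An even function $h:\mathbb T\to[0,1]$ is *admissible* if it vanishes at all points that are not short. Partition $\mathbb T$ into the arcs
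$$C_1=[\tfrac1{16},\tfrac12),\qquad C_2=[\tfrac12,\tfrac{15}{16}),\qquad C_3=[-\tfrac1{16},\tfrac1{16}).$$
Two points in the same arc have a short difference.

A homomorphism $\varphi:\Gamma\to\mathbb T$ gives a 3-cut, in which $u$ has colour $i$ if $\varphi(u)\in C_i$. This is a standard way of colouring Cayley graphs; see Katznelson [15]. For a random $\varphi$ we write
$$\sigma(z)=\Pr[\varphi(z)\text{ is short}].$$
An edge $uv$ is then defect with probability at most $\sigma(v-u)$.

For the rest of this section, let $G=G_B$, where $B$ is narrow with least element $j_0$. Put
$$L=|B|,\qquad x_0=\frac{j_0}{2q},\qquad m=\left\lceil\frac{q}{2x_0}\right\rceil,\qquad\delta=e^{-2\lambda q}.$$
Then
$$\frac1{2q}\le x_0\le1,\qquad\frac q2\le mx_0\le\frac q2+1,\qquad m\le q^2,\qquad L\le2\kappa qx_0+1.\tag{2}$$
We assume that $q\ge q_0$, where $q_0$ is a sufficiently large absolute constant. All estimates are uniform in $d$ and $B$.

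Choose $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,D\}$, and let
$$\varphi(z)=\frac{z_{i_1}+\dots+z_{i_m}}q\in\mathbb T .$$
If $z$ is a 0/1 vector with $xD$ ones, then $\mathbb E\,h(\varphi(z))$ equals
$$\beta_h(x):=\sum_{i=0}^mh(i/q)\binom mix^i(1-x)^{m-i}.$$
We will need to bound this polynomial at complex arguments as well.

**Lemma 4.1** *If $h$ is admissible and $x\in\mathbb C$ satisfies $|x-x_0|\le\lambda x_0$, then $|\beta_h(x)|\le\delta$. In particular, $\sigma(z)\le\delta$ for every edge vector $z$.*

**Proof:** We have $|x|\le(1+\lambda)x_0$ and $|1-x|\le1-x_0+\lambda x_0$. These two bounds add up to $1+2\lambda x_0$. Also, $h(i/q)=0$ when $|i-q/2|\le q/16$. Hence
$$|\beta_h(x)|\le(1+2\lambda x_0)^m\,\Pr\big[\,|N-q/2|>q/16\,\big],$$
where $N$ is binomial with $m$ trials and success probability $(1+\lambda)x_0/(1+2\lambda x_0)$.

The mean of $N$ lies between $(1-\lambda)mx_0$ and $(1+\lambda)mx_0$. By (2) it is within $q/32$ of $q/2$, and so it is at most $2q/3$. The Chernoff bound shows that the probability is at most $2e^{-q/2048}=2e^{-4\lambda q}$. The first factor is at most $e^{\lambda(q+2)}$, so the product is at most $\delta$.

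For the last assertion, let $h$ be the indicator function of the short points, and use $\kappa\le\lambda$. □

The next function will allow us to add positive definite terms without changing the values on edges. Squares of this form are also used in [4].

**Lemma 4.2** *There is an even function $A:\Gamma\to[0,\delta^{-1/24}]$ that vanishes on all edge vectors and for which $A-1$ is positive definite.*

**Proof:** The function $U(z)=\mathbb E\cos2\pi\varphi(z)$ is positive definite, and $|U|\le1$. On the edge vectors that belong to a given $j\in B$ it has a constant value $-\rho_j$. By Lemma 4.1,
$$\rho_j\ge(1-\delta)\cos(\pi/8)-\delta\ge\tfrac12 .$$
Put $A=\prod_{j\in B}(1+U/\rho_j)^2$. This function vanishes on edge vectors, and $A-1$ is a polynomial in $U$ with nonnegative coefficients. Finally, (2) gives $0\le A\le9^L\le9e^{4.4\kappa q}\le\delta^{-1/24}$. □

By Lemma 4.1, the function $\mathbb E\,h(\varphi(z))$ is small on edge vectors. We need to remove these values exactly, by subtracting a function of small norm, without making any other value negative.

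**Lemma 4.3** *Let $\varepsilon\ge\delta^{1/3}$. For every admissible $h$ there is an even function $R:\Gamma\to\mathbb R$ such that*

(R1) *$R(z)\le\mathbb E\,h(\varphi(z))$ for all $z$, with equality on edge vectors;*

(R2) *$\sigma(z)\le\varepsilon$ whenever $R(z)>0$;*

(R3) *$\|R\|\le\varepsilon$.*

The proof uses Hermite interpolation and is given in the Appendix.

## 5 Removing the defect edges

The following theorem applies to any Cayley graph on a finite abelian group.

**Theorem 5.1** *Let $G$ be a Cayley graph on a finite abelian group $\Gamma$, and let $\varphi:\Gamma\to\mathbb T$ be a random homomorphism. Let $t\ge2$, $M\ge1$ and $\varepsilon=(60Mt^2)^{-2}$. Assume that*

1. *there is an even function $A:\Gamma\to[0,M]$ that vanishes on edge vectors and for which $A-1$ is positive definite;*
2. *for every admissible $h$ there is a real even function $R$ satisfying* (R1)–(R3).

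*Then $\bar k_t(G)\le3$.*

**Proof:** Put $p=1/(60Mt)$, so that $\varepsilon=p^2/t^2$. We construct a matrix $K$ as in Lemma 2.1.

*Step 1: recolouring.* Let
$$\Phi=\{s\in\mathbb T:\tfrac1{16}<|s|<\tfrac38\}.$$
This set has measure $\frac58$ and is disjoint from $C_3$. A point of $\Phi$ and a point of $C_3$ always have a short difference. We will allow vertices placed in $\Phi$ to change to colour 3.

Represent the colours by the unit vectors $e_1,e_2,e_3\in\mathbb R^3$. Put $a(s)=e_i$ for $s\in C_i$. Put $b(s)=e_3-a(s)$ for $s\in\Phi$, and $b(s)=0$ otherwise. Thus $a(s)$ is the original colour, and $a(s)+b(s)$ is the colour after recolouring. Define the even functions
$$h(y)=\int_{\mathbb T}\Big(a(s)^Ta(s+y)+p\,a(s)^Tb(s+y)+p\,b(s)^Ta(s+y)\Big)ds,$$
$$\ell(y)=\int_{\mathbb T}b(s)^Tb(s+y)\,ds .$$

With primes denoting evaluation at $s+y$, the first integrand equals
$$(1-2p)\,a^Ta'+p\,a^T(a'+b')+p\,(a+b)^Ta' .$$
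Each of the three inner products is 0 or 1, and it can be 1 only if $y$ is short. So $h$ is admissible.

On $\Phi$ we have $a^Tb=-1$. Moreover, $b^Tb'=1+a^Ta'$ if both $s$ and $s+y$ lie in $\Phi$, and $b^Tb'=0$ otherwise. Two translates of $\Phi$ meet in measure at least $\frac14$. Therefore
$$h(0)=1-\tfrac54p,\qquad\ell(0)=\tfrac54,\qquad\ell(y)\ge\tfrac14\quad(y\in\mathbb T).\tag{3}$$

Let $H(z)=\mathbb E\,h(\varphi(z))$ and $\Lambda(z)=\mathbb E\,\ell(\varphi(z))$. For any step function $f:\mathbb T\to\mathbb R^3$, the numbers
$$\mathbb E\int_{\mathbb T}f(s+\varphi(u))^Tf(s+\varphi(v))\,ds$$
form a Gram matrix. Take $f=b$ and then $f=a+pb-\frac13(1,1,1)^T$. Since the coordinates of $a+pb$ sum to 1, we find that
$$\Lambda\quad\text{and}\quad H+p^2\Lambda-\tfrac13\quad\text{are positive definite.}\tag{4}$$

*Step 2: the matrix.* Let $R$ satisfy (R1)–(R3) for this $h$, and put
$$F=(1+p^2)(R+p^2\Lambda),\qquad W=\|F\|+\sum_\psi|\hat F(\psi)|\,\psi .$$
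By (R3), (3) and (4) we have $\|F\|\le2(p^2+\frac54p^2)\le5p^2$. The function $F$ is real and even, so its Fourier coefficients are real. It follows that $W$ is real and even, that $W$ and $W-F$ are positive definite, and that $0\le W\le10p^2$. Define
$$K^*=(1+p^2)(H-R)+AW .$$
The identity
$$K^*-\tfrac13=(1+p^2)\left(H+p^2\Lambda-\tfrac13\right)+\tfrac13p^2+(W-F)+(A-1)W$$
shows that $K^*-\frac13$ is positive definite.

By (R1) and the assumption on $A$, the function $K^*$ is nonnegative and vanishes on edge vectors. Since $H\le1$ and $|R|\le p^2$, we also have
$$K^*(z)\le H(z)+13Mp^2\quad\text{for all }z,\tag{5}$$
$$K^*(z)\ge(1+p^2)H(z)\quad\text{if }R(z)\le0.\tag{6}$$
In particular, $K^*(0)\le1-\frac54p+13Mp^2\le1$.

Put $K_{uv}=K^*(v-u)$ for $u\ne v$, and $K_{uu}=1$. Raising the diagonal preserves positive semidefiniteness, so $K$ satisfies condition (a) of Lemma 2.1.

*Step 3: the local colourings.* Fix $S\subseteq\Gamma$ with $|S|\le t$. Let $\Omega$ be the event that $\varphi(v-u)$ is not short for any two distinct $u,v\in S$ with $R(v-u)>0$. By (R2),
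$$\Pr[\Omega]\ge1-\tfrac12t^2\varepsilon=1-\tfrac12p^2 .$$
For distinct $u,v\in S$ put
$$H'_{uv}=\mathbb E\big[h(\varphi(v-u))\mid\Omega\big],\qquad\Lambda'_{uv}=\mathbb E\big[\ell(\varphi(v-u))\mid\Omega\big].$$

If $R(v-u)>0$, then $H'_{uv}=0\le K_{uv}$. Otherwise (6) gives
$$H'_{uv}\le\frac{H(v-u)}{1-p^2/2}\le(1+p^2)H(v-u)\le K_{uv}.$$
In both cases $H'_{uv}\ge H(v-u)-\frac12p^2$. Together with (5), this yields $0\le K_{uv}-H'_{uv}\le14Mp^2$. By (3) we have $\Lambda'_{uv}\ge\frac14$, and hence
$$\eta_{uv}:=\frac{K_{uv}-H'_{uv}}{\Lambda'_{uv}}\quad\text{satisfies}\quad0\le\eta_{uv}\le56Mp^2\le\frac pt .\tag{7}$$

Define a random set $Z\subseteq S$ as follows. It equals the pair $\{u,v\}$ with probability $\eta_{uv}$, equals $\{u\}$ with probability $p-\sum_{v\ne u}\eta_{uv}$, and is empty otherwise. These probabilities are nonnegative by (7), and the nonempty sets have total probability at most $tp<1$. We have
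$$\Pr[u\in Z]=p,\qquad\Pr[u,v\in Z]=\eta_{uv}.$$

Now choose, independently, the set $Z$, a uniform point $s\in\mathbb T$, and $\varphi$ conditioned on $\Omega$. Give $u\in S$ the colour
$$a(s+\varphi(u))+\mathbf 1[u\in Z]\;b(s+\varphi(u)).$$
The probability that distinct $u,v$ have the same colour is the expected inner product of their colour vectors. It equals
$$H'_{uv}+\eta_{uv}\Lambda'_{uv}=K_{uv}.$$
Since $K$ vanishes on edges, the colouring is proper with probability one. So condition (b) of Lemma 2.1 holds as well. □

## 6 Results for 3-colouring

**Proof of Theorem 2.1:** Let $q$ be the least odd integer with
$$q\ge q_0\qquad\text{and}\qquad q\ge\frac2\lambda\ln(3600\,t^4).$$
Then $q=O(\ln t)$ and $\delta^{1/4}\le1/(3600\,t^4)$. With $M=\delta^{-1/24}$, the last inequality says that $\delta^{1/3}\le(60Mt^2)^{-2}$. Lemmas 4.2 and 4.3 therefore supply both assumptions of Theorem 5.1. Hence $\bar k_t(G_B)\le3$ for every narrow $B$ and every power of two $d$.

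Suppose first that $n\ge q^{2q}$. Let $d$ be the largest power of two with $q^{2qd}\le n$, so that $d\ge\ln n/(4q\ln q)$. For the set $B$ of Lemma 3.2 we get
$$\chi_f(G_B)\ge\frac1{\mu(B)}\ge n^{\kappa/(80\,q\ln^2q)} .$$
Since $q\ln^2q=O(\ln t\,(\ln\ln t)^2)$, this is the required bound.

Add isolated vertices until there are $n$ vertices. The relaxation stays feasible, because each new vertex may copy the rows and columns of $X$ that belong to one fixed old vertex.

If $n<q^{2q}$, then $\ln n=O(\ln t\,\ln\ln t)$. For small enough $c$ the claimed bound is then at most 2, and a graph with a single edge suffices. □

Three ranges of $t$ are worth stating separately.

**Corollary 6.1**

1. *For each fixed $t\ge2$ there are graphs with $\bar k_t(G)\le3$ and $\chi(G)\ge n^{\Omega(1)}$. In particular, the relaxation with all triangle inequalities in* [6, Remark 5.3] *has a polynomial gap for three colours.*
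2. *Fix $0<\tau<1$ and let $t=\lfloor\exp((\ln n)^\tau)\rfloor$. There are graphs with $\bar k_t(G)\le3$ and $\chi(G)\ge\exp((\ln n)^{1-\tau-o(1)})$.*
3. *Fix $C>0$. If $\bar k_t(G)\le3$ implies $\chi(G)\le(\ln n)^C$ for all graphs on $n$ vertices, and $n$ is large, then $t\ge n^{c'/(\ln\ln n)^3}$, where $c'>0$ depends only on $C$.*

**Proof:** The first two parts follow by substitution, using that $\bar k_t$ is nondecreasing in $t$. In the third part we may assume $t\le n$, and the first part shows that $t\ge16$. Theorem 2.1 then gives
$$c\ln n\le C\ln t\,(\ln\ln t)^2\ln\ln n\le C\ln t\,(\ln\ln n)^3 .\qquad\square$$

**Remark 6.1** The local colourings of Section 5 agree on every pair of vertices, as (SDFP$_t$) requires. They need not agree on larger intersections. Theorem 2.1 therefore makes no assertion about the Sherali–Adams or Lasserre hierarchies.

## 7 Approximate colouring by repeated cuts

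In [6, Section 10], a proper colouring is derived from a bound on the probability that an edge is defect, by way of the semicolourings of [14]. Our graphs show how much such a bound can give for 3-cuts.

Call a graph *$\gamma$-cuttable* if it has a random 3-cut in which each edge is defect with probability at most $\gamma$. Let $\mathcal E(\gamma)$ be the upper limit of $\ln\chi(G)/\ln n$ over $\gamma$-cuttable graphs, as $n\to\infty$.

**Theorem 7.1** *There is an absolute constant $c>0$ such that, for all sufficiently small $\gamma>0$,*
$$\frac{c}{\ln(1/\gamma)\,(\ln\ln(1/\gamma))^2}\ \le\ \mathcal E(\gamma)\ \le\ \frac{\ln3}{\ln(1/\gamma)} .$$

**Proof:** The upper bound is the usual semicolouring argument. Take $r=\lceil\ln n/\ln(1/\gamma)\rceil$ independent cuts, and give each vertex the list of its $r$ colours. The expected number of defect edges is at most $n/2$. So at least half of the vertices can be properly coloured with $3^r$ colours. Repeating this on the remaining vertices with new colours gives
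$$\chi(G)\le3(1+\log_2n)\,n^{\ln3/\ln(1/\gamma)} .$$

For the lower bound, take the least odd $q\ge q_0$ with $e^{-2\lambda q}\le\gamma$. By Lemma 4.1, the graphs of Lemma 3.2 are $\gamma$-cuttable. They have $n=q^{2qd}$ vertices and chromatic number at least $n^{\kappa/(40q\ln^2q)}$. Now let $d\to\infty$. □

**Remark 7.1** A graph that satisfies the assumptions of Theorem 5.1 is $t^{-4}$-cuttable. To see this, apply (R1) and (R3) to the indicator function of the short points. For fixed $t$, the method of Section 5 can thus give an exponent of at most $O(1/\ln t)$. Theorem 2.1 attains this up to a factor $O((\ln\ln t)^2)$.

## 8 Conclusions

Valid inequalities on a bounded number of vertices leave a polynomial gap in the SDP relaxation of 3-colouring. To reduce the gap to a power of $\ln n$, the inequalities must involve an almost polynomial number of vertices. Both facts come from graphs that have a nearly perfect random 3-cut and yet no large independent set.

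Two questions are left open. We do not know whether the exponent of the worst-case gap of (SDFP$_t$) tends to zero as $t\to\infty$; by Remark 7.1, a negative answer would need different graphs. We also do not know whether a polynomial gap survives at every fixed level of the Lasserre hierarchy.

## Appendix: Proof of Lemma 4.3

We use the notation of Section 4. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients.

*A polynomial in one variable.* Put
$$f(y)=\beta_h(x_0+\lambda x_0y).$$
By Lemma 4.1, $|f|\le\delta$ on the closed unit disc. The densities $j/(2q)$ with $j\in B$ correspond to the points
$$y_j=\frac{j-j_0}{\lambda j_0}\in[0,\tfrac18].$$
Let $Q(y)=\prod_{j\in B}(y-y_j)^2$. Then $|Q|_1\le(9/8)^{2L}$, and $|Q(s)|\ge(7/8)^{2L}$ when $|s|=1$.

For $|y|<1$, Cauchy's formula gives
$$f(y)=r(y)+\frac{Q(y)}{2\pi i}\oint_{|s|=1}\frac{f(s)\,ds}{(s-y)Q(s)},\tag{8}$$
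where
$$r(y)=\frac1{2\pi i}\oint_{|s|=1}\frac{f(s)}{Q(s)}\cdot\frac{Q(s)-Q(y)}{s-y}\,ds .$$
This $r$ is a real polynomial of degree less than $2L$. For $|s|=1$, the coefficients of $(Q(s)-Q(y))/(s-y)$, as a polynomial in $y$, have absolute sum at most $2L|Q|_1$. Hence
$$|r|_1\le2L\,(9/7)^{2L}\delta\le4^L\delta .$$

For real $y$ with $|y|\le\frac12$, equation (8) gives
$$|f(y)-r(y)|\le2(8/7)^{2L}\delta\,Q(y)\le30^L\delta\,Q(y).$$
For real $y$ with $|y|\ge\frac12$, we have $Q(y)\ge(3|y|/4)^{2L}$, and so
$$|r(y)|\le4^L\delta\,(2|y|)^{2L}\le30^L\delta\,Q(y).$$
The polynomial $P=r-30^L\delta\,Q$ therefore satisfies
$$P(y_j)=f(y_j)\ \ (j\in B),\qquad P\le f\ \text{ on }[-\tfrac12,\tfrac12],\qquad P\le0\ \text{ on }\mathbb R\setminus(-\tfrac12,\tfrac12).\tag{9}$$
It has degree $2L$, and $|P|_1\le(4^L+38^L)\delta\le42^L\delta$.

*Definition of $R$.* For $z\in\Gamma$ and $i\in\mathbb Z_q$, let $\pi_i(z)$ be the fraction of the coordinates of $z$ that equal $i$. Define the even functions
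$$x=1-\pi_0,\qquad y=\frac{x-x_0}{\lambda x_0},\qquad g=x^2-\pi_1^2-\pi_{-1}^2,$$
and put
$$R=P(y)-\sqrt\delta\,g .$$
Let $w=\max(\pi_1,\pi_{-1})$. Since $\pi_1^2+\pi_{-1}^2\le wx$, we have
$$g\ge x(x-w)\ge0.\tag{10}$$

*Proof of* (R1) *and* (R2). On an edge vector that belongs to $j\in B$ we have $g=0$ and $y=y_j$. So $R(z)=f(y_j)=\mathbb E\,h(\varphi(z))$, which is the equality in (R1).

The remaining assertions are trivial if $R(z)\le0$, so let $R(z)>0$. By (10), $P(y)>0$. Then (9) gives $|y|<\frac12$ and
$$\sqrt\delta\,g<P(y)\le\beta_h(x)\le\delta.\tag{11}$$
In particular $x\ge x_0/2\ge1/(4q)$. Replacing $z$ by $-z$ if necessary, we may assume that $w=\pi_1$. Put $\nu=1-w/x\in[0,1]$. By (10) and (2),
$$m\nu\le\frac{mg}{x^2}\le16q^4g.\tag{12}$$

Count only the outcomes in which all $m$ sampled coordinates of $z$ are 0 or 1. This gives
$$\begin{aligned}\mathbb E\,h(\varphi(z))&\ge\sum_{i=0}^mh(i/q)\binom miw^i(1-x)^{m-i}\ \ge\ (1-\nu)^m\beta_h(x)\\&\ge\beta_h(x)-m\nu\delta\ \ge\ P(y)-16q^4\delta\,g\ \ge\ R(z).\end{aligned}$$
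The last step uses $16q^4\sqrt\delta\le1$, which holds for $q\ge q_0$. This proves (R1).

Let $z'$ be the 0/1 vector with the same support as $z$. Lemma 4.1 gives $\sigma(z')\le\delta$. We have $\varphi(z)=\varphi(z')$ unless some sampled coordinate of $z$ lies outside $\{0,1\}$, and this happens with probability at most $m(x-w)\le m\nu$. By (11), $g<\sqrt\delta$. So (12) yields
$$\sigma(z)\le\delta+16q^4\sqrt\delta\le\delta^{1/3},$$
which proves (R2).

*Proof of* (R3). The indicator function of the event $z_l=i$ has norm 1 for each coordinate $l$. Hence $\|\pi_i\|\le1$, and so $\|g\|\le6$ and $\|y\|\le2/(\lambda x_0)$. With $C_0=168/\lambda^2$, submultiplicativity gives
$$\|P(y)\|\le\delta\,(C_0/x_0^2)^L .$$
Since $0<x_0\le1$, we have $x_0\ln(C_0/x_0^2)\le\ln C_0+1\le25$. By (2),
$$(C_0/x_0^2)^L\le4C_0q^2\,e^{50\kappa q}\le4C_0q^2\,\delta^{-1/2}.$$
Therefore $\|R\|\le(4C_0q^2+6)\sqrt\delta\le\delta^{1/3}$ for $q\ge q_0$. □

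## References

[1] E. Adams, M.F. Anjos, F. Rendl, and A. Wiegele. A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems. *INFOR*, 53:40–48, 2015.

[2] N. Bansal, N. Huang, and E. Lee. Improved SDP-based algorithm for coloring 3-colorable graphs. arXiv:2602.05904, 2026.

[3] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *SIAM J. Comput.*, 44:1287–1324, 2015.

[4] M. Charikar. On semidefinite programming relaxations for graph coloring and vertex cover. In *Proc. 13th SODA*, pages 616–620, 2002.

[5] K. Deguchi, K. Kawarabayashi, H. Yoneda, and M. Yoneda. An $O(n^{0.1537})$-coloring algorithm for 3-colorable graphs. arXiv:2610.35859, 2026.

[6] E. de Klerk, D.V. Pasechnik, and J.P. Warners. On approximate graph colouring and MAX-$k$-CUT algorithms based on the $\vartheta$-function. *J. Comb. Optim.*, 8:267–294, 2004.

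[7] P. Erdős. On circuits and subgraphs of chromatic graphs. *Mathematika*, 9:170–175, 1962.

[8] U. Feige, M. Langberg, and G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. *SIAM J. Comput.*, 33:1338–1368, 2004.

[9] P. Frankl and R.M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1:357–368, 1981.

[10] E. Gaar and F. Rendl. A computational study of exact subgraph based SDP bounds for Max-Cut, stable set and coloring. *Mathematical Programming*, 183:283–308, 2020.

[11] K. Georgiou, A. Magen, and I. Tourlakis. Vertex cover resists SDPs tightened by local hypermetric inequalities. In *Proc. 13th IPCO*, 2008.

[12] W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 25:231–232, 1979.

[13] H. Huang, O. Klurman, and C. Pohoata. On subsets of the hypercube with prescribed Hamming distances. *J. Combin. Theory Ser. A*, 171, 2020. arXiv:1812.05989.

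[14] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *J. ACM*, 45:246–265, 1998.

[15] Y. Katznelson. Chromatic numbers of Cayley graphs on $\mathbb Z$ and recurrence. *Combinatorica*, 21:211–219, 2001.

[16] M. Kauers, R. O'Donnell, L.-Y. Tan, and Y. Zhou. Hypercontractive inequalities via SOS, and the Frankl–Rödl graph. In *Proc. 25th SODA*, 2014. arXiv:1212.5324.

[17] S. Khot and R. Saket. SDP integrality gaps with local $\ell_1$-embeddability. In *Proc. 50th FOCS*, 2009.

[18] OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, 2026.

[19] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of Unique Games. In *Proc. 50th FOCS*, 2009.
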